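\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\msf}{\mathsf}
\newcommand{\mc}{\mathcal}
\newcommand{\Imp}{\Rightarrow}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\GP}{G^{+}_{\msf{PAL}}}
\newcommand{\HP}{H_{\msf{PAL}}}
\newcommand{\HE}{H_{\msf{EL}}}
\newcommand{\QG}{\mathbf{G}}
\newcommand{\EF}{\mathbf{EF}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Loc}{\mathrm{Loc}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\mainmatter

\title{Multi-Agent Public Announcement Logic with Cut Matches the Quantified Propositional Calculus, up to Padding}
\author{Claude}
\date{Autonomous unpublished manuscript}
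\titlerunning{Public Announcement Logic and the Quantified Propositional Calculus}
\institute{}
\maketitle

\begin{abstract}
We determine, up to padding, the strength of the labelled sequent calculus of Wu, van Ditmarsch and Chen for public announcement logic ($\msf{PAL}$), with at least two agents and with its admissible cut and identity rules added. The padding is a hypothesis that says which of $N$ bits two agents can see. Under it, Boolean quantifiers can be read as knowledge operators. Quantified Boolean sentences have polynomial-size proofs in the quantified propositional calculus $\QG$ if and only if their epistemic readings have polynomial-size derivations for some polynomially bounded $N$. When inferences are counted instead of symbols, the correspondence extends to arbitrary $\msf{PAL}$-formulas in variables disjoint from the padding. We also show that a superpolynomial lower bound on the number of inferences would imply $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$ or a superpolynomial lower bound for extended Frege.
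\end{abstract}

\section{Introduction}

Public announcement logic ($\msf{PAL}$) \cite{Plaza,DHK} adds to the multi-agent epistemic logic $\msf{EL}$ operators that delete the worlds at which an announced formula is false. Reduction axioms translate these operators away, although the result can be exponentially longer \cite{Lutz,French}. Wu, van Ditmarsch and Chen \cite{WDC} turned the reduction axioms into the rules of a labelled sequent calculus $G_\msf{PAL}$, in which cut is admissible. They considered whether the succinctness of $\msf{PAL}$ gives shorter derivations, and observed that translation into $\msf{EL}$ never increases derivation height.

This compares two epistemic calculi with each other, and leaves open how strong they are once lemmas may be used. The known results on modal proofs suggest two possible answers. For $\msf{K}$ and $\msf{S4}$, Hilbert-style proofs can need exponentially many lines \cite{Hrubes07,Hrubes09}. For single-agent $\msf{S5}$, such proofs, measured in lines, are equivalent under a translation to proofs in the classical extended Frege system $\EF$ \cite{Jer09}. Neither result covers $\msf{S5}$ with two agents.

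In this paper we give a third answer. It is the calculus $\QG$ of Kraj\'i\v{c}ek and Pudl\'ak \cite{KP90}, which has cuts on arbitrary quantified Boolean formulas and is generally expected to be much stronger than $\EF$. Let $\GP$ be $G_\msf{PAL}$ with cut and identity, for at least two agents. We use a formula $C_N$ describing the following situation, up to $N$ levels of mutual knowledge: agent $a$ sees $N$ bits, agent $b$ sees all but one of them, and $a$ does not know which one $b$ misses. Replacing quantifiers by knowledge operators turns a quantified Boolean sentence $\Phi$ into an epistemic formula $\Phi^*$. We prove the following.
\begin{enumerate}[(1)]
\item The least size of a $\QG$-proof of $\Phi$ is polynomially related to the least size of a $\GP$-derivation of $C_N\to\Phi^*$, minimized over $N\ge|\Phi|$ (Theorem~\ref{thm:main}). This also holds for the number of lines in the usual axiomatization of $\msf{EL}$, and for size in substitution Frege systems for multi-agent $\msf{KT}$, $\msf{S4}$ and $\msf{S5}$ (Corollary~\ref{cor:hilbert}; when lines are counted, $N$ is added to the count).
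\item For any $\msf{PAL}$-formula $\varphi$ in variables disjoint from those of $C_N$, the number of inferences needed for $C_N\to\varphi$ corresponds in the same way to the size of $\QG$-proofs that $\varphi$ is valid (Theorem~\ref{thm:all}).
\item If $\GP$ needs superpolynomially many inferences for some validities, then $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$ or $\EF$ is not polynomially bounded (Theorem~\ref{thm:barrier}). No padding is involved here.
\end{enumerate}
We speak of padding because $N$ grows with the size of the simulated proof. The hypothesis $C_N$ cannot be dropped from (2) unless $\EF$ simulates $\QG$ on propositional tautologies (Corollary~\ref{cor:taut}).

Section 2 fixes the proof systems. Section 3 simulates $\QG$ with the help of a substitution rule. Section 4 replaces that rule by definitions, and the definitions by announcements. Section 5 proves the converse simulation. Section 6 treats arbitrary formulas and lower bounds. Section 7 compares the results with earlier work and lists open questions.

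\section{Preliminaries}

\subsection{$\msf{EL}$ and $\msf{PAL}$}

Fix a finite set $\msf{Ag}=\{c_1,\ldots,c_g\}$ of agents with $g\ge2$, and put $a=c_1$ and $b=c_2$. The language $\mc{L}_\msf{PAL}$ is given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\land\varphi\mid\varphi\to\varphi\mid K_c\varphi\mid[\varphi]\varphi ,
\]
and $\mc{L}_\msf{EL}$ is its announcement-free part. Models have an equivalence relation for each agent. The formula $[\varphi]\psi$ holds at a world if $\varphi$ fails there or $\psi$ holds there in the submodel of $\varphi$-worlds. We use $\lor$, $\eq$ and $\hat K_c=\neg K_c\neg$ as abbreviations, and put $\top=p_0\to p_0$ and $\bot=\neg\top$ for a fixed variable $p_0$. A formula containing $\pm\psi$ stands for two formulas, one with $\psi$ throughout and one with $\neg\psi$ throughout.

The Hilbert system $\HE$ has finitely many axiom schemes for propositional logic, the schemes (K), (T), (4) and (5) for each agent, modus ponens, and necessitation for each $K_c$. The system $\HP$ has these in the full language, together with the reduction axioms:
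\[
\begin{array}{ll}
\text{(R1)}\ [\varphi]p\eq(\varphi\to p) &
\text{(R4)}\ [\varphi](\psi\to\chi)\eq([\varphi]\psi\to[\varphi]\chi)\\
\text{(R2)}\ [\varphi]\neg\psi\eq(\varphi\to\neg[\varphi]\psi) &
\text{(R5)}\ [\varphi]K_c\psi\eq(\varphi\to K_c[\varphi]\psi)\\
\text{(R3)}\ [\varphi](\psi\land\chi)\eq([\varphi]\psi\land[\varphi]\chi)\quad &
\text{(R6)}\ [\varphi][\psi]\chi\eq[\varphi\land[\varphi]\psi]\chi
\end{array}
\]
Hilbert derivations are sequences of lines. In a derivation from premises, necessitation may be applied to every line.

The \emph{size} $|\cdot|$ of a formula or derivation is its number of symbols. We write $\poly$ for a polynomial that depends only on $\msf{Ag}$. A derivation is \emph{short} if its size is polynomial in the size of the data from which it is built. In inductive constructions of Hilbert derivations and $\QG$-proofs, each step reuses earlier lines without copying their proofs.

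Put $E=K_{c_1}\cdots K_{c_{g-1}}K_{c_g}K_{c_{g-1}}\cdots K_{c_1}$. The following have short derivations.
\begin{enumerate}[(E1)]
\item $E\psi\to\psi$ and $E\psi\to K_c\psi$.
\item $\neg\psi\to E^d\neg E^d\psi$.
\item $E^d(\alpha\eq\beta)\to(\chi[\alpha/p]\eq\chi[\beta/p])$, for $\chi\in\mc{L}_\msf{EL}$ of modal depth at most $d$.
\item $\pm\psi\to K_c{\pm\psi}$, for a Boolean combination $\psi$ of $\top$ and formulas $K_c\chi$.
\end{enumerate}
Here (E1) follows from (T). For (E2), iterate $\neg\psi\to K_c\neg K_c\psi$ and use that $E^d$ is a palindrome. (E3) and (E4) follow by induction on $\chi$ and $\psi$. The number of lines for (E4) is linear in the number of distinct subformulas of $\psi$.

The translation $t:\mc{L}_\msf{PAL}\to\mc{L}_\msf{EL}$ of \cite{DHK,WDC} fixes variables, commutes with $\neg,\land,\to,K_c$, and takes the same value on both sides of each reduction axiom. The formula $t(\varphi)$ may be long, but it has few distinct subformulas.\footnote{Sharing of this kind also underlies the complexity bounds of Lutz \cite{Lutz}.}

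\begin{lem}\label{lem:t}
The formula $t(\varphi)$ has at most $2|\varphi|$ distinct subformulas, and $\varphi\eq t(\varphi)$ has an $\HP$-derivation with $O(|\varphi|)$ lines.
\end{lem}

\begin{proof}
We show by induction on $\chi$, for all $\alpha$, that $t([\alpha]\chi)$ has at most $2|\chi|$ subformulas that are not subformulas of $t(\alpha)$, and that $[\alpha]\chi\eq t([\alpha]\chi)$ follows from $\alpha\eq t(\alpha)$ in $O(|\chi|)$ lines. Each use of (R1)--(R5) adds at most two subformulas and a bounded number of lines. If $\chi=[\psi]\chi'$, apply the induction hypothesis to $\psi$ with $\alpha$, and then to $\chi'$ with $\alpha\land[\alpha]\psi$. The lemma follows by induction on $\varphi$.\qed
\end{proof}

\subsection{Labelled sequent calculus with cut}

A sequent $\Gamma\Imp\Delta$ consists of two finite multisets of labelled formulas $w:\varphi$ and relational atoms $w\sim_cv$. The calculus $G_\msf{PAL}$ of \cite{WDC} has the following parts.
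\begin{enumerate}[(1)]
\item Initial sequents, with a labelled variable or a relational atom on both sides.
\item The usual context-sharing left and right rules for $\neg,\land,\to$ at each label.
\item The modal rules below, where $v$ does not occur in the conclusion of $(\Imp K_c)$:
\[
(K_c\Imp)~\frac{v:\varphi,w:K_c\varphi,w\sim_cv,\Gamma\Imp\Delta}{w:K_c\varphi,w\sim_cv,\Gamma\Imp\Delta}
\qquad
(\Imp K_c)~\frac{w\sim_cv,\Gamma\Imp\Delta,v:\varphi}{\Gamma\Imp\Delta,w:K_c\varphi}
\]
\item Relational rules which, read upwards, add to the antecedent one atom required by reflexivity, symmetry or transitivity.
\item For each reduction axiom $\lambda\eq\lambda'$, a left and a right rule introducing $w:\lambda$. For (R1)--(R5), their premises are those of the propositional rules introducing $w:\lambda'$. For (R6), the premise has $w:\lambda'$ in place of $w:\lambda$.
\end{enumerate}

\begin{defn}
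$\GP$ is $G_\msf{PAL}$ together with
\[
(Id)~~w:\varphi,\Gamma\Imp\Delta,w:\varphi
\qquad\quad
(Cut)~\frac{\Gamma\Imp\Delta,w:\varphi\quad w:\varphi,\Gamma'\Imp\Delta'}{\Gamma,\Gamma'\Imp\Delta,\Delta'}
\]
Derivations are trees. The \emph{length} of a derivation is its number of sequents. A derivation of a formula $\varphi$ is a derivation of ${}\Imp w:\varphi$.
\end{defn}

Both added rules are admissible in $G_\msf{PAL}$, which is sound and complete \cite{WDC}. Weakening a derivation or renaming its labels does not increase its length.

\begin{lem}\label{lem:tree}
Suppose that $\varphi$ has an $\HP$-derivation $\mc{D}$ with at most $N$ lines from $n$ premises whose conjunction is $\sigma$. Then $E^N\sigma\to\varphi$ has a $\GP$-derivation of length $\poly(N+n)$ and size $\poly(N+|\sigma|+|\mc{D}|)$. If $n=0$, so has $\varphi$.
\end{lem}

\begin{proof}
We accumulate the lines in a conjunction.\footnote{This is Kraj\'i\v{c}ek's method for making Frege proofs tree-like; see \cite{Kra}.} Let $\mc{D}$ be $\varphi_1,\ldots,\varphi_k$, and put $\Theta_0=\sigma$ and $\Theta_j=\Theta_{j-1}\land\varphi_j$. We first derive $w:E\Theta_{j-1}\Imp w:\Theta_j$.

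Read upwards, reflexivity and the rules $(K_c\Imp)$ add $w:\Theta_{j-1}$ to the antecedent. They also add $v:\Theta_{j-1}$ if an atom $w\sim_cv$ is present. The left rule for $\land$ then exposes the conjuncts. So $(Id)$ deals with $\Theta_{j-1}$ in the succedent, and with $\varphi_j$ if it is a premise. If $\varphi_j$ comes from modus ponens or necessitation, we use in addition $(\to\Imp)$ or $(\Imp K_c)$. If $\varphi_j$ is an axiom, it has a derivation of bounded length whose leaves are instances of $(Id)$.

Weakening and two modal inferences turn a derivation of $v:\alpha\Imp v:\beta$ into one of $w:K_c\alpha\Imp w:K_c\beta$. Hence we obtain
\[
w:E^{N-j+1}\Theta_{j-1}\Imp w:E^{N-j}\Theta_j\qquad(1\le j\le k).
\]
Cut these sequents with one another and with $w:E^{N-k}\Theta_k\Imp w:\varphi$, using each once. Finish by $(\Imp\to)$, or, if $n=0$ and so $\sigma=\top$, by a cut with ${}\Imp w:E^N\top$.\qed
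\end{proof}

\subsection{Quantified propositional calculus}

We divide the variables into four infinite sets: \emph{bits} $x_1,x_2,\ldots$, \emph{modes} $m_1,m_2,\ldots$, \emph{parameters}, and \emph{ordinary variables}, which include $p_0$. The bit $x_i$ counts as $i$ symbols.

\emph{Semi-formulas} are built from bits, parameters, $\top$ and $\bot$ by $\neg,\land,\to$ and the quantifiers $\forall x_i$. We define $\exists$ by duality. A \emph{quantified Boolean formula} (QBF) is a semi-formula in which every occurrence of a bit is bound. A \emph{sentence} is a QBF without parameters. The calculus $\QG$ \cite{KP90} is the classical sequent calculus for QBFs, with identity axioms, structural rules, cut, and
\[
\frac{C[B/x_i],\Gamma\Imp\Delta}{\forall x_iC,\Gamma\Imp\Delta}
\qquad\qquad
\frac{\Gamma\Imp\Delta,C[q/x_i]}{\Gamma\Imp\Delta,\forall x_iC}
\]
where $B$ is a QBF and the parameter $q$ does not occur in the conclusion. Its proofs are sequences of sequents. The system $\EF$ is the propositional Hilbert system in which new variables may abbreviate formulas. The least size of an $\EF$-proof of $\tau$ is polynomially related to $|\tau|$ plus the least number of lines of a Hilbert proof of $\tau$ \cite{CR}. A system is \emph{polynomially bounded} if each of its theorems has a proof of polynomial size.

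We use three standard facts about $\QG$ \cite{Kra}. It has short proofs of replacement of equivalents. It has short proofs of $\forall xC\eq C[\bot/x]\land C[\top/x]$. It can substitute for parameters in a proved sequent at polynomial cost. When working in $\QG$ we use any letters for free and bound variables, and write $\vec y=\vec z$ for $\bigwedge_i(y_i\eq z_i)$.

The next lemma allows us to define predicates by recursion.\footnote{The single-occurrence construction in its proof is a well-known device; see \cite{FR,Avigad}.}

\begin{lem}\label{lem:def}
Let a list of definitions $P_k(\vec z)\eq A_k(\vec z)$, $1\le k\le r$, be given. Here $A_k$ is a QBF with parameters among $\vec z$ that may also contain atoms $P_j(\vec B)$, where $j<k$ and $\vec B$ is a tuple of propositional formulas. In polynomial time one can construct QBFs interpreting the $P_k$, and $\QG$-proofs of all the definitions under this interpretation.
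\end{lem}

\begin{proof}
Introduce a predicate for every subformula, expand each quantifier as a conjunction of two instances of such a predicate, and add dummy arguments. It then suffices to treat definitions
\[
P_k(\vec z)\eq F_k(\vec z,P_i(\vec B),P_j(\vec B')),\qquad 0\le i,j<k,
\]
where $P_0$ is false and $F_k,\vec B,\vec B'$ are propositional. Let $\vec y$ code a number up to $r$. Let $I_k(\vec y,\vec z,u_0,u_1,u_2)$ be a propositional formula with the value $F_k(\vec z,u_1,u_2)$ if $\vec y=k$, and $u_0$ otherwise. Put $U_0(\vec y,\vec z,u)=\neg u$, and let $U_k(\vec y,\vec z,u)$ be
\begin{multline*}
\exists u_0u_1u_2\Big((u\eq I_k(\vec y,\vec z,u_0,u_1,u_2))\land\forall\vec y'\vec z'u'\\
\big((\vec y',\vec z',u')\in\{(\vec y,\vec z,u_0),(i,\vec B,u_1),(j,\vec B',u_2)\}\to U_{k-1}(\vec y',\vec z',u')\big)\Big),
\end{multline*}
with new bound variables at each stage. Since $U_{k-1}$ occurs once, all these formulas have polynomial size. Write $U_k(\vec y,\vec z)$ for $U_k(\vec y,\vec z,\top)$.

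We prove $U_k(\vec y,\vec z,u)\eq(u\eq U_k(\vec y,\vec z))$ in $\QG$, by induction on $k$. The universal conjunct above is equivalent to the conjunction of three instances of $U_{k-1}$. By the induction hypothesis, these determine $u_0,u_1,u_2$. This gives the claim, and also
\[
U_k(\vec y,\vec z)\eq I_k\big(\vec y,\vec z,U_{k-1}(\vec y,\vec z),U_{k-1}(i,\vec B),U_{k-1}(j,\vec B')\big).
\]
In particular $U_k(i,\vec z)\eq U_i(i,\vec z)$ for all $i\le k$. So we may interpret $P_k(\vec z)$ by $U_k(k,\vec z)$.\qed
\end{proof}

\section{Quantifiers as knowledge operators}

Read the mode $m_i$ as `the bit $x_i$ is hidden from $b$'.

\begin{defn}
For $N\ge1$, the set $\Sigma_N$ consists of the following formulas, for all $i\le N$ and all $j\le N$ with $j\ne i$:
\[
\begin{array}{lll}
\mathrm{(S1)}\ \pm x_i\to K_a{\pm x_i} & \mathrm{(S3)}\ \hat K_am_i & \mathrm{(S5)}\ m_i\to K_bm_i\\
\mathrm{(S2)}\ m_i\land\pm x_j\to K_b{\pm x_j}\qquad & \mathrm{(S4)}\ m_i\to\hat K_b{\pm x_i}\qquad & \mathrm{(S6)}\ m_i\to\neg m_j
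\end{array}
\]
Put $\sigma_N=\bigwedge\Sigma_N$, $C_N=E^N\sigma_N$ and $\Box_i\psi=K_a(m_i\to K_b\psi)$. For a semi-formula $A$, the $\mc{L}_\msf{EL}$-formula $A^*$ is obtained by replacing each $\forall x_i$ by $\Box_i$.
\end{defn}

Each $\Box_i$ satisfies (K) and necessitation. From (S1)--(S4) we get
\begin{equation}\label{eq:box}
\pm x_j\to\Box_i{\pm x_j}\quad(j\ne i),\qquad\qquad\neg\Box_i\neg{\pm x_i}.
\end{equation}

Let $\mc{M}_N$ be the following model. Its worlds are the pairs $(\vec\xi,\vec\eta)\in\{0,1\}^N\times\{0,1\}^N$. The bit $x_i$ has the value $\xi_i$. Exactly one mode $m_i$ is true, where $i$ is the least index with $\eta_i=1$, or $N$ if there is none. Agent $b$ relates two worlds if they have the same mode $m_i$ and agree on all bits other than $x_i$. Every other agent relates two worlds if they agree on all bits. Then $\Sigma_N$ is true throughout $\mc{M}_N$.

\begin{prop}\label{prop:sem}
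If $\Phi$ is a sentence and $N\ge|\Phi|$, then $\Phi$ is true iff $C_N\to\Phi^*$ is valid.
\end{prop}

\begin{proof}
Let $B$ be a subformula of $\Phi$ of quantifier depth at most $k$. By induction on $B$, using (S1)--(S4), the value of $B^*$ at a world satisfying $E^k\sigma_N$ is the value of $B$ under the bits of that world. Moreover, $C_N$ is satisfied in $\mc{M}_N$.\qed
\end{proof}

\begin{exam}
The law $\forall x_1\forall x_2A\to\forall x_2\forall x_1A$ becomes $\Box_1\Box_2A^*\to\Box_2\Box_1A^*$. No axiom says that the operators commute. The implication holds because the value of $A^*$ depends only on the bits, and checking this valuation by valuation takes exponentially many steps.
\end{exam}

To avoid such case distinctions, we temporarily add a rule.

\begin{defn}
Let $\Gamma\subseteq\mc{L}_\msf{EL}$ contain no parameters. A \emph{parametric derivation} from $\Gamma$ is an $\HE$-derivation from $\Gamma$ that may also use the \emph{rigidity premises} $\pm q\to K_c{\pm q}$ and the rule
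\[
(Sub)~\frac{\psi}{\psi[\varepsilon/q]}
\]
for parameters $q$, agents $c$ and $\varepsilon\in\{\bot,\top\}$. A formula $\psi$ has been \emph{shown rigid} if $\pm\psi\to K_c{\pm\psi}$ has been derived for every agent $c$.
\end{defn}

\begin{lem}\label{lem:param}
Consider QBFs and $\QG$-proofs whose bits are among $x_1,\ldots,x_n$.
\begin{enumerate}[(1)]
\item For every QBF $A$, a short parametric derivation from $\Sigma_n$ shows $A^*$ rigid.
\item Every $\QG$-proof of $A$ yields a short parametric derivation of $A^*$ from $\Sigma_n$.
\end{enumerate}
The only modal axiom used is $\mathrm{(K)}$.
\end{lem}

\begin{proof}
We begin with two observations. First, let $B$ be $x_i$ or a QBF, and suppose that $\pm B^*\to\Box_j{\pm B^*}$ has been derived for all $j\ne i$. Then for every semi-formula $C$ we obtain short derivations of
\begin{equation}\label{eq:inst}
\begin{aligned}
B^*&\to(C[B/x_i]^*\eq C[\top/x_i]^*),\\
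\neg B^*&\to(C[B/x_i]^*\eq C[\bot/x_i]^*).
\end{aligned}
\end{equation}
This is an induction on $C$. The atomic and Boolean cases are propositional. If $C$ starts with $\forall x_i$, nothing is substituted. If it starts with $\forall x_j$ for $j\ne i$, apply $\Box_j$ to the induction hypothesis and use the assumption on $B$. That assumption holds for $B=x_i$ by (\ref{eq:box}). It also holds whenever $B^*$ has been shown rigid.

Second, let $\forall x_iC$ be a QBF. Suppose that $\alpha_0=C[\bot/x_i]^*$ and $\alpha_1=C[\top/x_i]^*$ have been shown rigid. Then we obtain
\begin{equation}\label{eq:exp}
(\forall x_iC)^*\eq\alpha_0\land\alpha_1 .
\end{equation}
Indeed, by (\ref{eq:inst}) with $B=x_i$, the left side is equivalent to $\Box_i(\neg x_i\to\alpha_0)\land\Box_i(x_i\to\alpha_1)$. For rigid $\alpha$, the formula $\Box_i(\pm x_i\to\alpha)$ is equivalent to $\alpha$. One direction follows from $\alpha\to\Box_i\alpha$. The other follows from $\neg\alpha\to\Box_i\neg\alpha$ and the second part of (\ref{eq:box}).

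(1) Choose new parameters $r_1,\ldots,r_n$. For a subformula $B$ of $A$, let $\bar B$ result from replacing the free occurrences of each $x_i$ by $r_i$. We show $\bar B^*$ rigid by induction on $B$. Parameters and constants are rigid, and Boolean connectives preserve rigidity.

Let $B=\forall x_iC$, and write $\bar B=\forall x_iC'$. Then $\bar C=C'[r_i/x_i]$, and $r_i$ does not occur in $C'$. Applying $(Sub)$ to the lines that show $\bar C^*$ rigid, we show $C'[\bot/x_i]^*$ and $C'[\top/x_i]^*$ rigid. By (\ref{eq:exp}), $\bar B^*$ is equivalent to their conjunction, so it is rigid too. Each subformula is treated once, and hence the derivation is short.

(2) For each sequent $\Gamma\Imp\Delta$ of the proof we derive $(\bigwedge\Gamma\to\bigvee\Delta)^*$. Only the quantifier rules need more than propositional reasoning. By (1), the formulas (\ref{eq:inst}) and (\ref{eq:exp}) are available for all QBFs involved. Together they give $(\forall x_iC)^*\to C[B/x_i]^*$, which handles the left rule. For the right rule, substitute $\bot$ and $\top$ for $q$ in the translated premise. The side formulas do not change, and (\ref{eq:exp}) gives the conclusion.\qed
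\end{proof}

\section{Elimination of substitution}

In this section we turn parametric derivations into $\HP$-derivations. We first discharge the rigidity premises.

\begin{lem}\label{lem:discharge}
A parametric derivation from $\Gamma$ of a parameter-free formula $\varphi$ yields a short one without rigidity premises. The only modal axioms added are $\mathrm{(K)}$ and $\mathrm{(T)}$.
\end{lem}

\begin{proof}
Let the lines be $\psi_1,\ldots,\psi_k$, and let $\rho$ be the conjunction of the rigidity premises used. We derive $E^j\rho\to\psi_j$ by induction on $j$. By (E1), the exponent in an earlier implication can be raised. This deals with axioms, premises and modus ponens. If $\psi_j=K_c\psi_i$, apply $K_c$ to $E^i\rho\to\psi_i$ and use (E1).

If $\psi_j=\psi_i[\varepsilon/q]$, then $(Sub)$ gives $E^i(\rho[\varepsilon/q])\to\psi_j$. Constants are rigid, so $\rho\to\rho[\varepsilon/q]$ has a short derivation, and $E^j\rho\to\psi_j$ follows. Finally, substitute $\bot$ for every parameter in $E^k\rho\to\varphi$. The antecedent then has a short derivation.\qed
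\end{proof}

Next we replace $(Sub)$ by definitions. This step uses the symmetry of the accessibility relations, in the form (E2).\footnote{That extension simulates substitution is due to Dowd and to Kraj\'i\v{c}ek and Pudl\'ak \cite{KP89} in classical logic, and to Je\v{r}\'abek \cite{Jer09} for extensions of $\msf{KB}$. Lemma~\ref{lem:ext} adapts their argument. We need several agents, premises, and definitions that begin with $K_a$.} A \emph{list of $a$-definitions} is a list $e_j\eq K_a\theta_j$, $1\le j\le r$, where the $e_j$ are distinct new ordinary variables and $\theta_j\in\mc{L}_\msf{EL}$ contains no $e_i$ with $i\ge j$.

\begin{lem}\label{lem:ext}
A parametric derivation from $\Gamma$ of a parameter-free formula $\varphi$ yields a short $\HE$-derivation of $\varphi$ from $\Gamma$ and a list of $a$-definitions of polynomial size.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:discharge}, we may assume that the derivation $\varphi_1,\ldots,\varphi_k$ uses no rigidity premises. Let $d\ge1$ bound the modal depth of its lines. We define substitutions $\tau_k,\tau_{k-1},\ldots,\tau_0$, in this order. Each sends every parameter to $\bot$ or to a defined variable.

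Let $\tau_k$ send every parameter to $\bot$. If $\varphi_j$ is not obtained by $(Sub)$, let $\tau_{j-1}=\tau_j$. If it is obtained as $\varphi_i[\varepsilon/q]$, put
\[
\upsilon=\neg E^d\tau_j(\varphi_j),\qquad\theta=(\upsilon\land\varepsilon)\lor(\neg\upsilon\land\tau_j(q)).
\]
Append a definition $e\eq K_a\theta$ to the list. Let $\tau_{j-1}$ send $q$ to $e$ and agree with $\tau_j$ elsewhere. Now $E$ begins with $K_a$, and $\tau_j(q)$ is $\bot$ or is defined by a formula beginning with $K_a$. So (E4) and (T) give $e\eq\theta$.

By induction on $j$, we derive all of $\tau_j(\varphi_1),\ldots,\tau_j(\varphi_j)$. If $\varphi_j$ is not obtained by $(Sub)$, then $\tau_j(\varphi_j)$ is an axiom, belongs to $\Gamma$, or follows from the earlier formulas by the original rule.

Otherwise, use the notation above. By (E2) we have $\neg\tau_j(\varphi_j)\to E^d\upsilon$. Since $\upsilon\to(e\eq\varepsilon)$, we get
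\[
\neg\tau_j(\varphi_j)\to E^d(e\eq\varepsilon).
\]
The formulas $\tau_{j-1}(\varphi_i)$ and $\tau_j(\varphi_j)$ arise from a single formula of depth at most $d$ by putting $e$ and $\varepsilon$ for $q$. The first has already been derived. Thus (E3) gives $\neg\tau_j(\varphi_j)\to\tau_j(\varphi_j)$, and hence $\tau_j(\varphi_j)$. Necessitation now gives $\neg\upsilon$, and therefore $e\eq\tau_j(q)$. By necessitation and (E3), each $\tau_{j-1}(\varphi_h)$ with $h<j$ yields $\tau_j(\varphi_h)$.

Every step is short, and $\tau_k(\varphi_k)=\varphi$.\qed
\end{proof}

Unfolding the definitions would preserve the number of lines, but could make the formulas exponentially long. Instead we store their values in the model. Each definition receives an unused mode. An announcement deletes the worlds of that mode wherever the defining formula is false, and later announcements read the value by asking whether $a$ still considers the mode possible.

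\begin{lem}\label{lem:ann}
Let $\Phi$ be a sentence with bits among $x_1,\ldots,x_n$, where $n\ge1$. An $\HE$-derivation of $\Phi^*$ from $\Sigma_n$ and $a$-definitions $e_j\eq K_a\theta_j$, $1\le j\le r$, yields a short $\HP$-derivation of $\Phi^*$ from $\Sigma_{n+r}$.
\end{lem}

\begin{proof}
Put $f_j=m_{n+j}$ and $\gamma=\bigwedge_{j\le r}\neg f_j$. By (S5) and (S6),
\begin{equation}\label{eq:work}
m_i\to\gamma\land K_b\gamma\qquad(i\le n).
\end{equation}
For $\psi\in\mc{L}_\msf{EL}$, let $\psi^\gamma$ result from replacing every operator $K_c$ by $K_c(\gamma\to{\cdot}\,)$. Let $\psi^\circ$ be $\psi^\gamma$ with $\hat K_af_j$ in place of each $e_j$. Define
\[
D_0=\top,\qquad D_j=\neg[D_{j-1}]\neg\big(f_j\to(K_a\theta_j)^\circ\big),\qquad Q_j=\hat K_a(f_j\land D_j).
\]
Let $\psi^\bullet$ be $\psi^\gamma$ with $Q_j$ in place of each $e_j$. Since $D_{j-1}$ occurs only once in $D_j$, all these formulas have polynomial size.

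Say that $\alpha$ \emph{reduces to} $\alpha'$ under $D$ if $[D]\alpha\eq(D\to\alpha')$ has been derived. By (R1), variables reduce to themselves. Suppose that $\alpha,\beta$ reduce to $\alpha',\beta'$. By (R2)--(R5), in a bounded number of further lines, the formulas $\neg\alpha$, $\alpha\land\beta$, $\alpha\to\beta$ and $K_c\alpha$ reduce to $\neg\alpha'$, $\alpha'\land\beta'$, $\alpha'\to\beta'$ and $K_c(D\to\alpha')$. We use this to derive
\begin{equation}\label{eq:D}
D_j\eq\bigwedge_{1\le i\le j}\big(f_i\to(K_a\theta_i)^\bullet\big)
\end{equation}
by induction on $j$. The case $j=0$ is trivial. Assume (\ref{eq:D}) up to $j<r$. Then we have $\gamma\to D_j$ and, by (S6), $f_i\to(D_j\eq D_i)$ for $1\le i\le j$. Consequently, under $D_j$:
\begin{itemize}
\item $\hat K_af_i$ reduces to $\hat K_a(f_i\land D_j)$, and hence to $Q_i$, for $1\le i\le j$;
\item if $\alpha$ reduces to $\alpha'$, then $K_c(\gamma\to\alpha)$ reduces to $K_c(\gamma\to\alpha')$.
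\end{itemize}
By induction on its subformulas, $(K_a\theta_{j+1})^\circ$ reduces to $(K_a\theta_{j+1})^\bullet$. Thus $D_{j+1}$ is equivalent to $D_j\land(f_{j+1}\to(K_a\theta_{j+1})^\bullet)$, which proves (\ref{eq:D}).

By (\ref{eq:D}) and (S6), $Q_j$ is equivalent to $\hat K_a(f_j\land(K_a\theta_j)^\bullet)$. The second conjunct begins with $K_a$, and $\hat K_af_j$ is an instance of (S3). So (E4) gives
\begin{equation}\label{eq:Q}
Q_j\eq(K_a\theta_j)^\bullet .
\end{equation}

We now derive $\gamma\to\psi^\bullet$ for every line $\psi$ of the given derivation. Axioms take a bounded number of lines, with $\gamma$ needed only for (T). Modus ponens is preserved, and necessitation of $\gamma\to\psi^\bullet$ gives $(K_c\psi)^\bullet$. The definitions become (\ref{eq:Q}). The premises (S1), (S2), (S5) and (S6) imply their translations. So do (S3) and (S4), in view of (\ref{eq:work}).

We arrive at $\gamma\to(\Phi^*)^\bullet$. By (\ref{eq:work}), $K_a(\gamma\to(m_i\to K_b(\gamma\to\chi)))$ is equivalent to $\Box_i\chi$ for $i\le n$. Induction on $\Phi$ therefore gives $(\Phi^*)^\bullet\eq\Phi^*$, and so $\gamma\to\Phi^*$. From $\hat K_am_1$ we get $\hat K_a\gamma$, and hence $\hat K_a\Phi^*$. As $\Phi$ is a sentence, $\Phi^*$ is a Boolean combination of constants and formulas beginning with $K_a$. Thus (E4) gives $\Phi^*$.\qed
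\end{proof}

\section{Equivalence with $\QG$}

For the converse, we evaluate a labelled derivation in an exponentially large model inside $\QG$.

\begin{defn}
A \emph{presented model} consists of QBFs $R_c(\vec z,\vec z')$ for $c\in\msf{Ag}$, QBFs $V_p(\vec z)$ for finitely many variables $p$, and $\QG$-proofs that each $R_c$ is an equivalence relation. Only the displayed parameters may occur. For all other variables, $V_p=\bot$. The \emph{truth clauses} for QBFs $T_\psi(\vec z)$ are
\[
\begin{array}{ll}
T_p(\vec z)\eq V_p(\vec z), & T_{\psi\star\chi}(\vec z)\eq(T_\psi(\vec z)\star T_\chi(\vec z))\quad\text{for }\star\in\{\land,\to\},\\
T_{\neg\psi}(\vec z)\eq\neg T_\psi(\vec z),\qquad & T_{K_c\psi}(\vec z)\eq\forall\vec z'(R_c(\vec z,\vec z')\to T_\psi(\vec z')).
\end{array}
\]
\end{defn}

\begin{lem}\label{lem:eval}
Let $\mc{M}$ be a presented model, and let $\varphi$ have a $\GP$-derivation of length $\ell$. Then there are QBFs $T_\psi$ for the subformulas $\psi$ of $t(\varphi)$, and $\QG$-proofs of their truth clauses and of $T_{t(\varphi)}(\vec z)$, of total size $\poly(\ell+|\varphi|+|\mc{M}|)$.
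\end{lem}

\begin{proof}
Apply $t$ to every formula of the derivation. As observed in \cite{WDC}, the rules for (R1)--(R5) become propositional rules, and those for (R6) become repetitions. The other rules, including $(Id)$ and $(Cut)$, are preserved.

Let $X$ consist of the subformulas of $t(\varphi)$ and the principal formulas of the propositional and modal inferences in the translated derivation. By Lemma~\ref{lem:t}, $X$ has at most $2|\varphi|+\ell$ elements. Define $T_\psi$ by its truth clause if $\psi\in X$, and as $\bot$ otherwise. Lemma~\ref{lem:def} supplies these QBFs and proofs of their clauses. Their sizes do not depend on how long the formulas in $X$ are.

Give each label $w$ its own tuple $\vec z^w$ of parameters. Replace $w:\psi$ by $T_\psi(\vec z^w)$, and $w\sim_cv$ by $R_c(\vec z^w,\vec z^v)$. A premise has at most one more member than its conclusion, so every sequent has at most $\ell$ members. Initial sequents and $(Id)$ become weakened identity axioms, and cuts become cuts. Propositional inferences follow from the truth clause of the principal formula. For $(K_c\Imp)$, instantiate the quantifier in that clause by $\vec z^v$. For $(\Imp K_c)$, generalize on $\vec z^v$, which does not occur in the conclusion. Relational inferences follow from the given proofs about $R_c$. Each step is short.\qed
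\end{proof}

The model $\mc{M}_N$ has a propositional presentation of size $\poly(N)$. We shall also use its product with another presented model. In the product, relations hold componentwise, bits and modes are evaluated in $\mc{M}_N$, and ordinary variables are evaluated in the other factor.

\begin{lem}\label{lem:cube}
If $\mc{M}$ is $\mc{M}_N$ or such a product, the conclusion of Lemma~\ref{lem:eval} already follows when $C_N\to\varphi$ has a derivation of length $\ell$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:eval} to $C_N\to\varphi$. It remains to prove $T_{C_N}(\vec z)$. The formulas (S1), (S2), (S5) and (S6) are verified directly from the truth clauses and the relations of $\mc{M}_N$. For (S3), a witness is obtained by changing $\vec\eta$ to the $i$-th unit vector. For (S4), it is obtained by setting $\xi_i$ as required. In a product, the other component is left unchanged. This proves $T_{\sigma_N}(\vec z)$, and repeated generalization gives $T_{C_N}(\vec z)$.\qed
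\end{proof}

\begin{thm}\label{thm:main}
Assume that there are at least two agents. There is a polynomial $h$ such that the following hold for every quantified Boolean sentence $\Phi$.
\begin{enumerate}[(1)]
\item If $\Phi$ has a $\QG$-proof of size $s$ and $N\ge h(s)$, then $C_N\to\Phi^*$ has a $\GP$-derivation of size $\poly(N)$.
\item If $N\ge|\Phi|$ and $C_N\to\Phi^*$ has a $\GP$-derivation of length $\ell$, then $\Phi$ has a $\QG$-proof of size $\poly(\ell+N)$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) The bits of the proof are among $x_1,\ldots,x_s$. Lemmas~\ref{lem:param}, \ref{lem:ext} and~\ref{lem:ann} give an $\HP$-derivation of $\Phi^*$ from some $\Sigma_{s+r}$. Its size and the number $s+r$ are bounded by a polynomial $h(s)$. It is then also a derivation from $\Sigma_N$, and Lemma~\ref{lem:tree} applies.

(2) Apply Lemma~\ref{lem:cube} to $\mc{M}_N$ and $\Phi^*$. For each subformula $B$ of $\Phi$, we prove
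\[
T_{B^*}(\vec\xi,\vec\eta)\eq B[\vec\xi/\vec x]
\]
in $\QG$, by induction on $B$. The atomic and Boolean cases are immediate. Let $B=\forall x_iC$. By the truth clauses, the left side says that $T_{C^*}$ holds after every $a$-step to a world of mode $m_i$ followed by a $b$-step. The bit vector of a world so reached is $\vec\xi$ with $\xi_i$ set to $0$ or to $1$, and both vectors are reached. These facts have short propositional proofs with explicit witnesses. By the induction hypothesis, the left side is equivalent to the conjunction of the two instances of $C$, and hence to the right side. Taking $B=\Phi$, we obtain $\Phi$ from $T_{\Phi^*}$.\qed
\end{proof}

\begin{rem}
Part (1) bounds symbols, while part (2) assumes only a bound on inferences. Hence the least $\QG$-size of $\Phi$, the least size of a derivation of $C_N\to\Phi^*$, and the least value of $\ell+N$ are polynomially related, where $N$ ranges over the numbers $N\ge|\Phi|$. In part (1), announcements occur only in cut formulas and their ancestors.
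\end{rem}

The \emph{substitution Frege system} of a modal logic is its Hilbert system with the rule that substitutes an arbitrary formula for a variable.

\begin{cor}\label{cor:hilbert}
Theorem~\ref{thm:main} also holds for $\HE$, with lines counted in both parts. It holds for the substitution Frege systems of multi-agent $\msf{KT}$, $\msf{S4}$ and $\msf{S5}$, with symbols counted in both parts.
\end{cor}

\begin{proof}
For part (1) in substitution Frege, use Lemmas~\ref{lem:param} and~\ref{lem:discharge}, which need only (K) and (T). For part (1) in $\HE$, use Lemmas~\ref{lem:param} and~\ref{lem:ext} and unfold the definitions. In both cases, discharge the remaining premises by the induction in Lemma~\ref{lem:discharge}, with $\sigma_N$ in place of $\rho$.

Part (2) for $\HE$ follows from Lemma~\ref{lem:tree} and Theorem~\ref{thm:main}. It remains to turn a substitution Frege proof into an $\HE$-derivation with polynomially many lines. Repeat the construction in Lemma~\ref{lem:ext}, treating all variables as parameters. Take $\tau_k$ to be the identity, use $\tau_j(\chi)$ in place of $\varepsilon$ when $\chi$ is substituted, and use the definition $e\eq\theta$. Then unfold the definitions.\qed
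\end{proof}

\section{Arbitrary formulas and lower bounds}

Let $\varphi\in\mc{L}_\msf{PAL}$ contain only ordinary variables. We express its validity by the usual elimination of types. Let $X$ be the set of subformulas of $t(\varphi)$, and let $d$ be the modal depth of $t(\varphi)$. By Lemma~\ref{lem:t}, both $d$ and the cardinality of $X$ are at most $2|\varphi|$.

A \emph{type} is a tuple $\vec z=(z_\psi)_{\psi\in X}$. Let $\Loc(\vec z)$ say that $\vec z$ respects the Boolean connectives and that $z_{K_c\psi}\to z_\psi$ for all $K_c\psi\in X$. Let $\vec z\approx_c\vec z'$ say that the two types agree on all formulas beginning with $K_c$. By Lemma~\ref{lem:def}, we obtain QBFs satisfying $W^c_0(\vec z)\eq\top$ and, for $k\le d$ and $K_c\psi\in X$,
\begin{align*}
S_k(\vec z)&\eq\Loc(\vec z)\land\bigwedge\nolimits_{c\in\msf{Ag}}W^c_k(\vec z),\\
Y^{c,\psi}_k(\vec z)&\eq\exists\vec z'(\vec z\approx_c\vec z'\land\neg z'_\psi\land S_k(\vec z')),\\
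W^c_{k+1}(\vec z)&\eq\bigwedge\nolimits_{\psi:K_c\psi\in X}\big(\neg z_{K_c\psi}\to Y^{c,\psi}_k(\vec z)\big).
\end{align*}
Thus $S_k$ says that a type survives $k$ rounds of elimination. The definitions give short $\QG$-proofs that $Y^{c,\psi}_k$ and $W^c_k$ are invariant under $\approx_c$.

\begin{defn}
$\Val(\varphi)$ is the sentence $\forall\vec z(S_d(\vec z)\to z_{t(\varphi)})$.
\end{defn}

\begin{thm}\label{thm:all}
Assume that there are at least two agents. There is a polynomial $h$ such that the following hold for every $\varphi\in\mc{L}_\msf{PAL}$ in ordinary variables.
\begin{enumerate}[(1)]
\item If $\Val(\varphi)$ has a $\QG$-proof of size $s$ and $N\ge h(s+|\varphi|)$, then $C_N\to\varphi$ has a $\GP$-derivation of length $\poly(N)$.
\item If $C_N\to\varphi$ has a $\GP$-derivation of length $\ell$, then $\Val(\varphi)$ has a $\QG$-proof of size $\poly(\ell+N+|\varphi|)$.
\item $\Val(\varphi)$ is true iff $\varphi$ is valid.
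\end{enumerate}
\end{thm}

\begin{proof}
(1) Take new ordinary variables $\vec u=(u_\psi)_{\psi\in X}$. Let $\Gamma$ contain the premises $u_p\eq p$ and $u_{K_c\psi}\eq K_cu_\psi$, and the corresponding premises for the Boolean connectives. Then $\Loc(\vec u)$ follows from $\Gamma$ by (T). We build a short parametric derivation from $\Gamma\cup\Sigma_n$, where $n$ bounds the indices of the bits in the $\QG$-proofs used below.

We need the following elimination step. Suppose that $\vec u=\vec q\to\chi$ has been derived, and that the distinct parameters $\vec q$ do not occur in $\chi$. Substitute $\bot$ and $\top$ for one of them and combine the two results. This removes one conjunct from the antecedent. Repeating this gives a short derivation of $\chi$.

Take disjoint tuples $\vec q^0,\ldots,\vec q^d$ of parameters. By induction on $k$ we derive
\begin{equation}\label{eq:type}
\vec u=\vec q^k\to S_k(\vec q^k)^* .
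\end{equation}
The translations of the defining equivalences are available by Lemma~\ref{lem:param}. So the case $k=0$ follows from $\Loc(\vec u)$. For the induction step, fix $K_c\psi\in X$, and write $\vec q=\vec q^{k+1}$ and $Y=Y_k^{c,\psi}(\vec q)$. There is a short $\QG$-proof of
\[
\vec q\approx_c\vec q^k\land\neg q^k_\psi\land S_k(\vec q^k)\to Y.
\]
Translate it by Lemma~\ref{lem:param}, combine it with (\ref{eq:type}), and eliminate $\vec q^k$. The result is
\[
\neg Y^*\land\vec q\approx_c\vec u\to u_\psi .
\]
Each of the two conjuncts on the left implies that $c$ knows it. For $\neg Y^*$, this is Lemma~\ref{lem:param}(1). For $\vec q\approx_c\vec u$, it follows from the rigidity premises, $\Gamma$ and (E4). By necessitation, we can therefore strengthen the consequent to $K_cu_\psi$, and hence to $u_{K_c\psi}$. So $\vec u=\vec q\to(\neg q_{K_c\psi}\to Y^*)$. Doing this for all $K_c\psi\in X$ proves (\ref{eq:type}) for $k+1$.

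The given proof of $\Val(\varphi)$ yields $S_d(\vec q^d)^*\to q^d_{t(\varphi)}$. By (\ref{eq:type}) and elimination of $\vec q^d$, we obtain $u_{t(\varphi)}$. Now apply Lemma~\ref{lem:ext}, unfold the definitions, and substitute $\psi$ for each $u_\psi$. The definitions and the members of $\Gamma$ become formulas $\alpha\eq\alpha$. So $t(\varphi)$ has a derivation from $\Sigma_n$ with $\poly(s+|\varphi|)$ lines. Lemmas~\ref{lem:t} and~\ref{lem:tree} finish the proof.

(2) We present a model whose worlds consist of a type $\vec z$ and a \emph{level} $k_c$ for each agent, written with enough binary digits to represent $d$. A world is \emph{proper} if its levels are at most $d$, any two of them differ by at most one, $\Loc(\vec z)$ holds, and $W^c_{k_c}(\vec z)$ holds for each $c$. Two worlds are $c$-related if they are equal, or if both are proper, $\vec z\approx_c\vec z'$ and $k_c=k'_c$. A variable $p\in X$ has the value $z_p$. There are polynomially many choices of levels. So this is a presented model of polynomial size, and $\QG$ can argue by cases on the levels.

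Apply Lemma~\ref{lem:cube} to its product with $\mc{M}_N$. By induction on $\psi\in X$, we prove in $\QG$ that $T_\psi\eq z_\psi$ at every proper world whose levels are all at least the modal depth of $\psi$. The $\mc{M}_N$-component is arbitrary and is omitted from the notation. The atomic and Boolean cases follow from the valuation and $\Loc$.

Let $\psi=K_c\chi$ and $k=k_c$, so that $k\ge1$. Every $c$-related world is proper and has all levels at least $k-1$. Hence the induction hypothesis for $\chi$ applies to it.
\begin{itemize}
\item If $z_{K_c\chi}$ holds, every $c$-related world satisfies $z'_{K_c\chi}$, hence $z'_\chi$, and hence $T_\chi$.
\item If $z_{K_c\chi}$ fails, then $W^c_k(\vec z)$ gives a type $\vec z'\approx_c\vec z$ with $\neg z'_\chi$ and $S_{k-1}(\vec z')$. Give it level $k$ for $c$ and level $k-1$ for the other agents, and keep the $\mc{M}_N$-component. This world is proper, because $W^c_k(\vec z')$ follows by invariance and the other conditions on $\vec z'$ are part of $S_{k-1}(\vec z')$. It is $c$-related to the original world and falsifies $T_\chi$.
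\end{itemize}
Finally, if $S_d(\vec z)$ holds, the world with type $\vec z$ and all levels $d$ is proper. Since $T_{t(\varphi)}$ has been proved for all worlds, $z_{t(\varphi)}$ follows.

(3) If $\varphi$ is valid, then $C_1\to\varphi$ is derivable, so $\Val(\varphi)$ is true by (2). Conversely, the truth values of $X$ at any world of any model form a type satisfying every $S_k$, by induction on $k$. So $\Val(\varphi)$ implies that $t(\varphi)$, and hence $\varphi$, is valid.\qed
\end{proof}

For a propositional tautology, the hypothesis $C_N$ is irrelevant to validity. It nevertheless changes the corresponding classical proof system from $\EF$ to $\QG$.

\begin{cor}\label{cor:taut}
Let $\tau$ range over a family of propositional tautologies in ordinary variables, read as parameters in $\QG$.
\begin{enumerate}[(1)]
\item The formulas $\tau$ have $\GP$-derivations of polynomial length iff they have $\EF$-proofs of polynomial size.
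\item The formulas $C_N\to\tau$ have $\GP$-derivations of polynomial length, for some $N$ polynomially bounded in $|\tau|$, iff the formulas $\tau$ have $\QG$-proofs of polynomial size.
\end{enumerate}
\end{cor}

\begin{proof}
(1) From right to left, use Lemma~\ref{lem:tree}. From left to right, repeat the proof of Lemma~\ref{lem:eval} with a single world. Relational atoms become $\top$. Each $T_\psi$ with $\psi\in X$ becomes an extension variable, with $T_p\eq p$ and $T_{K_c\chi}\eq T_\chi$.

(2) Here $d=0$, and $\QG$ has a short proof that $\Val(\tau)$ is equivalent to the universal closure of $\tau$. Apply Theorem~\ref{thm:all}.\qed
\end{proof}

Call $\GP$ \emph{polynomially bounded in length} if every valid $\varphi$ has a derivation of length polynomial in $|\varphi|$.

\begin{thm}\label{thm:barrier}
Assume that there are at least two agents.
\begin{enumerate}[(1)]
\item If $\GP$ is polynomially bounded in length, then $\EF$ is polynomially bounded, and $\QG$ has polynomial-size proofs of all true sentences.
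\item If $\EF$ is polynomially bounded and $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, then $\GP$ is polynomially bounded in length.
\end{enumerate}
\end{thm}

\begin{proof}
(1) For $\EF$, use Corollary~\ref{cor:taut}(1). For $\QG$, use Proposition~\ref{prop:sem} and Theorem~\ref{thm:main}(2) with $N=|\Phi|$.

(2) Let $\varphi$ be valid. After renaming, its variables are ordinary. Since $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, each $Y^{c,\psi}_k$ is computed by a circuit $\tilde Y^{c,\psi}_k$ of polynomial size. By invariance, we may assume that it reads only the inputs $z_{K_c\chi}$. The defining equivalences then give circuits $\tilde S_k$ for $S_k$. The circuits
\[
\tilde S_k(\vec z)\land\neg z_\psi\to\tilde Y^{c,\psi}_k(\vec z)\qquad\text{and}\qquad\tilde S_d(\vec z)\to z_{t(\varphi)}
\]
are tautologies. For the first, take $\vec z'=\vec z$. For the second, use Theorem~\ref{thm:all}(3). For each of them, $\EF$ has a polynomial-size proof that the gate definitions imply the output. Unfolding all definitions gives Hilbert proofs with polynomially many lines.

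In these proofs, substitute $\chi$ for every $z_\chi$. We derive the resulting instances of $\tilde S_k$ in $\HE$, by induction on $k$. The instance of $\Loc$ follows from (T). From $\tilde S_k$ we get $\neg\tilde Y^{c,\psi}_k\to\psi$. The antecedent is now a Boolean combination of formulas beginning with $K_c$, and it has polynomially many distinct subformulas. By necessitation and (E4), we get $\neg\tilde Y^{c,\psi}_k\to K_c\psi$. These implications yield $\tilde S_{k+1}$. In the end we obtain $t(\varphi)$, and Lemmas~\ref{lem:t} and~\ref{lem:tree} apply.\qed
\end{proof}

\section{Conclusion, comparison and future research}

We have shown that, with two or more agents and up to the padding $C_N$, the labelled calculus for $\msf{PAL}$ with cut and identity has the strength of $\QG$. In the simulation, the agents' ignorance supplies the quantifiers, symmetry supplies substitution, and announcements supply abbreviations. This agrees with the observation of Wu et al.\ \cite{WDC} that announcements do not reduce derivation height. We use them only to keep formulas small.

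The closest earlier work is that of Je\v{r}\'abek \cite{Jer09,Jer23}. He related extended Frege systems for many transitive logics of bounded width, including single-agent $\msf{S5}$, to classical $\EF$. Building on Hrube\v{s} \cite{Hrubes07,Hrubes09}, he separated them exponentially from substitution Frege for transitive logics of unbounded branching. He also proved that the two kinds of system are equivalent over $\msf{KB}$, which is the source of Lemma~\ref{lem:ext}. We are not aware of an earlier characterization of a modal Frege or substitution Frege system by $\QG$. Fragments of $\QG$ have recently been characterized by implicit propositional proofs \cite{PT}. Theorem~\ref{thm:barrier}(2) is an epistemic analogue of a result of Beyersdorff and Pich \cite{BP} on $\EF$ with universal reduction. It shows that a lower bound on lines like that of Hrube\v{s}, if proved for multi-agent $\msf{S5}$, would give a breakthrough in classical proof complexity or circuit complexity.

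Encoding Boolean quantifiers by modalities goes back to Ladner \cite{Ladner} and, for two-agent $\msf{S5}$, to Halpern and Moses \cite{HM}. Knowledge as quantification over unobserved variables appears in \cite{Su,DS}. These encodings concern truth, whereas ours also preserves proof size in both directions. Because of the padding, Theorem~\ref{thm:main}(1) is an effectively polynomial simulation in the style of Pitassi and Santhanam \cite{PS}. They showed that weak systems can effectively simulate strong ones when the translation may be chosen freely. Here the translation only replaces quantifiers by knowledge operators, and $C_N$ says nothing about proofs or their soundness.

Several questions remain. We have not shown that announcements are necessary for the size bound in Theorem~\ref{thm:main}, and Theorem~\ref{thm:all} bounds only the number of inferences. The two conditions in Theorem~\ref{thm:barrier} are not known to coincide. It would also be of interest to locate the hypersequent and deep inference calculi for $\msf{PAL}$ \cite{LP,LS} on the same scale, and to find the classical proof system that corresponds to $\msf{PAL}$ with common knowledge.

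\end{document}
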